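# Solutions to total variation deblurring problems need not be blocky in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring proved that one-dimensional total variation deblurring with an injective analytic blur and noisy data gives solutions whose derivative vanishes almost everywhere. For the anisotropic total variation in dimension $n\ge2$, he obtained only that the $n$ partial derivatives cannot all have a constant non-zero sign on an open set. We show that this count is optimal. On the unit cube, for integrable analytic product kernels such as the Gaussian, every $L^2$ image is a limit of solutions with $n-1$ positive partial derivatives outside sets of arbitrarily small measure. For the Gaussian kernel in this setting, at a fixed regularization parameter, the worst $L^1$ modulus of continuity of the solution map has the exact order $\log\log(1/\delta)/\log(1/\delta)$. For every non-zero, even, integrable analytic kernel, a suitable arbitrarily small deformation of a cube admits non-constant $C^\infty$ solutions. This last result holds for the Euclidean total variation as well.

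**Mathematics Subject Classification.** 26B30, 47A52, 49N45, 49Q20.

## 1. Introduction

Total variation regularization, introduced by Rudin, Osher and Fatemi [19], is known for producing images made of flat regions separated by edges. We study the problem

$$\min_{u\in BV(\Omega)}\ \tfrac12\|Ku-z\|_{L^2}^2+\alpha J(u),\qquad Ku(x)=\int_\Omega k(x-\xi)u(\xi)\,d\xi, \tag{P}$$

where $\alpha>0$ and $k$ is real-analytic. The functional $J$ is either the anisotropic total variation $J_1(u)=\sum_i|D_iu|(\Omega)$ or the Euclidean one, $J_2$.

Let $k$ be even, $K$ injective and $z\notin K(BV(\Omega))$. Ring [18, Prop. 5] showed that for $n=1$ the derivative of the solution is a singular measure. For $n\geq2$ and $J=J_1$, he showed that on no open set do all components of the absolutely continuous gradient have a constant non-zero sign [18, Prop. 7, Rem. 9]. This leaves open whether the gradient in fact vanishes almost everywhere.

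Later work gives reasons to expect so. Flat zones occur in finite-dimensional models (Nikolova [15]) and at the extrema of denoised images (Jalalzai [11]). Anisotropic denoising preserves step functions on rectangular grids [13, 14]. With finitely many measurements, some solution is piecewise constant [3, 4]. Holler and Wirth [10] recover well-separated block images with consistent jump directions from Fourier data, with a Hölder rate in $L^1$. For $J_2$ in the plane, De Castro, Duval and Petit [8] prove that piecewise constant structure survives small noise under a non-degenerate source condition. Solutions with a continuum of level lines are familiar in denoising [7], but there the dual certificate need not be analytic. We know of no such example for an injective analytic blur.

In this paper we construct such examples. The first one covers the operator of Ring's two-dimensional experiment, $k(x)=e^{-2|x|^2}$ on the unit square, and rests on the following observation. The anisotropic length of a monotone staircase depends only on its endpoints. A vertical step can therefore slide sideways at no cost if $K(Ku-z)$ has integral zero over each of its positions. An analytic function can satisfy this identity. The sliding stops when the step meets a neighbouring one, so analytic continuation causes no contradiction.

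For $J_1$ and integrable product kernels, we fill almost the whole cube with sliding steps. A single residual $Ku-z$ then serves for a family of solutions containing arbitrary monotone functions of $n-1$ variables. For the Gaussian kernel this yields a sharp lower bound on stability: in the worst case, the regularized solution depends on the data no better than a bound in $BV$ alone would guarantee. A second construction treats integrable analytic kernels without product structure, and both $J_1$ and $J_2$. It gives solutions without any edge, on a slightly deformed cube that depends on the kernel. All our data are specially constructed, and we make no claim about random noise.

Section 2 collects facts about $BV(\Omega)$ and the range of $K$. Section 3 gives a sufficient optimality system. Sections 4 and 5 treat structure and stability on the cube, and Section 6 treats deformed cubes.

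## 2. The space $BV(\Omega)$ and the range of $K$

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with outer normal $\nu$. We write $(|\cdot|_\circ,|\cdot|_*)$ for the pair of dual norms $(|\cdot|_1,|\cdot|_\infty)$ if $J=J_1$, and for $(|\cdot|_2,|\cdot|_2)$ if $J=J_2$. Thus

$$J(u)=\sup\Big\{\int_\Omega u\operatorname{div}v\,dx:\ v\in C_c^\infty(\Omega)^n,\ |v|_*\le1\Big\}.$$

We call $\lambda\in C^1(\overline\Omega)^n$ *admissible* if $|\lambda|_*\le1$ in $\Omega$ and $\lambda\cdot\nu=0$ almost everywhere on $\partial\Omega$. For such a field, the Gauss–Green formula gives

$$-\int_\Omega v\operatorname{div}\lambda\,dx=\int_\Omega\lambda\cdot dDv\le J(v)\qquad\text{for all }v\in BV(\Omega). \tag{2.1}$$

We also use slicing [1, Sect. 3.11]: for $u\in L^1(\Omega)$, the quantity $|D_iu|(\Omega)$ is the integral of the variations of $u$ along the lines parallel to the $i$-th axis.

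Our standing assumption is

$$k:\mathbb R^n\to\mathbb R\ \text{ is real-analytic, even, integrable and not identically zero.}\tag{K}$$

Then $K:L^1(\Omega)\to L^2(\Omega)$ is bounded and symmetric, and each $Ku$ extends analytically to $\mathbb R^n$.

**Lemma 1.** *The operator $K$ is injective on $L^1(\Omega)$. For each non-empty open set $U\subset\mathbb R^n$, the space $\{k*p:p\in C_c^\infty(U)\}$ is dense in $C^\infty(\mathbb R^n)$.*

*Proof.* Let $T$ be a compactly supported distribution such that $k*T$ vanishes on a non-empty open set. Since $k*T$ is analytic, it vanishes everywhere, and so $\hat k\hat T=0$. The function $\hat k$ is continuous and not identically zero, and $\hat T$ is entire. Hence $T=0$, which proves injectivity.

A continuous functional on $C^\infty(\mathbb R^n)$ annihilating the given space is a compactly supported distribution $T$ with $k*T=0$ on $U$. Density follows from the Hahn–Banach theorem. ∎

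For a finite set $Z\subset[0,1]$ containing $0$ and $1$, put

$$q(t)=\prod_{s\in Z}(t-s)^2 .$$

On $[0,1]$ we have $0\le q\le1$ and $\operatorname{dist}(t,Z)^2\le C_Z\,q(t)$.

**Lemma 2.** *Let $k$ satisfy* (K) *in dimension one, let $f\in C^\infty([0,1])$ and let $\varepsilon>0$. There is $\tilde f=k*p$ with $p\in C_c^\infty(0,1)$ such that*

$$|\tilde f(t)-f(t)|\le\varepsilon,\qquad\Big|\int_0^t(\tilde f-f)\Big|\le\varepsilon\,q(t)\qquad\text{for }t\in[0,1].$$

*Proof.* By Lemma 1, the space $\mathcal R=\{k*p:p\in C_c^\infty(0,1)\}$ is dense in $C^1([0,1])$. Consider the finite-rank map $\Pi h=(h(s),\int_0^sh)_{s\in Z}$. The subspace $\Pi\mathcal R$ is dense in the range of $\Pi$, hence equal to it. So $\Pi$ has a linear right inverse $G$ with values in $\mathcal R$.

Take $h_j\in\mathcal R$ with $h_j\to f$ in $C^1$, and set $f_j=h_j+G\Pi(f-h_j)$. Then $f_j\in\mathcal R$, $f_j\to f$ in $C^1$ and $\Pi f_j=\Pi f$. The function $E_j(t)=\int_0^t(f_j-f)$ vanishes on $Z$ together with its derivative. Therefore $|E_j|\le\frac12C_Z\|f_j'-f'\|_\infty\,q$, and we take $\tilde f=f_j$ with $j$ large. ∎

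## 3. Solvability and a sufficient optimality system

By Lemma 1 and [18, Prop. 2], problem (P) has exactly one solution $u_\alpha(z)$ for each $z\in L^2(\Omega)$. The proof there applies to both choices of $J$. We denote the cost functional by $F_z$. The following criterion is the standard dual certificate argument; see for instance [5, 7].

**Proposition 1.** *Let $u\in BV(\Omega)$ and $p\in L^2(\Omega)$. Suppose that an admissible field $\lambda$ satisfies*

$$\operatorname{div}\lambda=Kp, \tag{O1}$$

$$J(u)=-\int_\Omega u\operatorname{div}\lambda\,dx. \tag{O2}$$

*Then $u=u_\alpha(Ku-\alpha p)$ for every $\alpha>0$. If moreover $p\in C_c^\infty(\Omega)$ and $u$ is not constant, then $Ku-\alpha p\notin K(BV(\Omega))$.*

*Proof.* Put $z=Ku-\alpha p$. Expanding the square gives

$$F_z(v)-F_z(u)=\tfrac12\|K(v-u)\|_{L^2}^2+\alpha\Big(J(v)+\int_\Omega v\operatorname{div}\lambda\,dx\Big), \tag{3.1}$$

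which is non-negative by (2.1).

If $z\in K(BV(\Omega))$, then $p$ is analytic. If $p$ also has compact support, then $p=0$, and (O1), (O2) give $J(u)=0$. ∎

**Remark 1.** Conditions (O1) and (O2) imply the source condition $-Kp\in\partial J(u)$.

Also, if $z\notin K(BV(\Omega))$, then $K(Kv-z)$ is a non-zero analytic function for each $v\in BV(\Omega)$, and its zero set has measure zero. Such data therefore satisfy even the strongest noise hypothesis in [18], the one concerning equation (5.2) there.

## 4. The case of the cube

In this section $n\ge2$, $\Omega=(0,1)^n$, $J=J_1$, and

$$k(x)=k_1(x_1)\cdots k_n(x_n),\qquad\text{where each }k_i\text{ satisfies (K) on }\mathbb R. \tag{4.1}$$

We write $x=(x',y)$ with $y=x_n$. Boxes are axis-parallel, and a *step function* is a finite linear combination of indicator functions of boxes. Let $\mathcal T$ be the algebra of finite sums of products $f_1(x_1)\cdots f_n(x_n)$ with $f_i\in C^\infty([0,1])$.

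Certificates are often built by interpolation at finitely many nodes, with a quadratic margin away from the nodes [6, 10]. We need more, because $n-1$ components of the field must keep their values on whole slabs.

**Proposition 2.** *Let $I\subset(0,1)$ be compact, and let $Z\subset[0,1]$ be finite with $0,1\in Z$. Let $\lambda^0\in\mathcal T^n$ be admissible, with $\operatorname{div}\lambda^0(x',y)=0$ for all $x'$ and all $y$ in a neighbourhood of $I$. Then there are an admissible $\lambda$ and $p\in C_c^\infty(\Omega)$ such that $\operatorname{div}\lambda=Kp$ and*

$$\lambda_i(x)=\lambda_i^0(x)\qquad\text{if }x_i\in Z,\quad\text{or if }i<n\text{ and }y\in I. \tag{4.2}$$

*Proof.* Choose a smooth function $\rho:[0,1]\to[0,1]$ that vanishes on $I$ and equals $1$ outside the given neighbourhood. Define

$$w_i(x)=q(x_i)\rho(y)\quad(i<n),\qquad w_n(x)=q(y),\qquad\lambda_i^1=(1-w_i)\lambda_i^0 .$$

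Then $|\lambda^1_i|\le1-w_i$. Since $\operatorname{div}\lambda^0=\rho\operatorname{div}\lambda^0$, we have

$$\operatorname{div}\lambda^1=\rho(y)\Big[\operatorname{div}\lambda^0-\sum_{i<n}\partial_i\big(q(x_i)\lambda_i^0\big)\Big]-\partial_y\big(q(y)\lambda_n^0\big).$$

This is a finite sum of products $f_1(x_1)\cdots f_n(y)$. In each of them, either $f_n=\rho h$ or $f_n=(qh)'$ with $h$ smooth.

Fix one such product and $\varepsilon\in(0,1)$. Let $\tilde f_i$ be given by Lemma 2 for $k_i$ and $f_i$, and set $E_i(t)=\int_0^t(\tilde f_i-f_i)$. We construct a smooth field $\mu$ with

$$\operatorname{div}\mu=\prod_i\tilde f_i-\prod_if_i,\qquad|\mu_i|\le C\varepsilon w_i, \tag{4.3}$$

where $C$ does not depend on $\varepsilon$.

If $f_n=\rho h$, take

$$\mu_i=\Big(\prod_{j<i}\tilde f_j(x_j)\Big)E_i(x_i)\Big(\prod_{j>i}f_j(x_j)\Big).$$

The divergence telescopes. The bound holds because $|E_i|\le\varepsilon q$ and because, for $i<n$, the last product contains the factor $\rho(y)$.

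If $f_n=(qh)'$, write $P=\prod_{j<n}f_j$ and $\tilde P=\prod_{j<n}\tilde f_j$. Take $\mu_i=0$ for $i<n$, and

$$\mu_n=\tilde P(x')E_n(y)+(\tilde P-P)(x')\,q(y)h(y).$$

Then $\partial_y\mu_n=\tilde P\tilde f_n-Pf_n$ and $|\mu_n|\le C\varepsilon q(y)$, so (4.3) holds again.

Let $\lambda$ be the sum of $\lambda^1$ and these finitely many fields $\mu$. For small $\varepsilon$ we have $|\lambda_i-\lambda_i^1|\le w_i$. Hence $|\lambda_i|\le1$, and $\lambda_i=\lambda_i^0$ wherever $w_i=0$. This gives (4.2) and, since $0,1\in Z$, the boundary condition. Finally, $\operatorname{div}\lambda$ is the sum of the products $\prod_i\tilde f_i$. By (4.1), it equals $Kp$ for some $p\in C_c^\infty(\Omega)$. ∎

**Theorem 1.** *Let $n\ge2$, $\Omega=(0,1)^n$ and $J=J_1$, and assume* (4.1). *Given $u_0\in L^2(\Omega)$ and $\varepsilon\in(0,1)$, there exist*

- *a step function $s$ with $\|s-u_0\|_{L^2}<\varepsilon$, and a number $\eta\in(0,\varepsilon)$;*
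- *disjoint open boxes $B_1,\dots,B_M\subset\Omega$ of total volume greater than $1-\varepsilon$;*
- *an admissible field $\lambda$ and a function $p\in C_c^\infty(\Omega)$,*

*with the following property. For any Borel functions $f_j:[0,1]^{n-1}\to[0,1]$ that are non-decreasing in each variable, the function*

$$u(x)=s(x)+\eta\sum_{j=1}^Mf_j(x')\mathbf 1_{B_j}(x) \tag{4.4}$$

*belongs to $BV(\Omega)$ and satisfies* (O1), (O2). *For every $\alpha>0$, it is the solution to* (P) *with data $z=Ku-\alpha p$, and $z\notin K(BV(\Omega))$.*

*Proof.* We construct a field and a profile on one cell and repeat them periodically.

*Step 1: the grid.* Divide $\Omega$ into cubes $Q$ of side $1/L$. For $L$ large, $u_0$ is within $\varepsilon/3$ in $L^2$ of a function $c_0+\sum_Qc_Q\mathbf 1_Q$ with all $c_Q\ge0$.

Let $Q^-$ be the cube concentric with $Q$ of side $(1-2\tau)/L$. Choose $\tau\in(0,1/10)$ so small that $(1-6\tau)^n>1-\varepsilon$, and that replacing each $Q$ by $Q^-$ changes the above function by less than $\varepsilon/3$ in $L^2$. Put $a=2\tau$ and $b=1-3\tau$.

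*Step 2: the field.* Choose $\theta\in C_c^\infty(0,1)$ and $\omega\in C_c^\infty(\tau,1-2\tau)$ with

$$|\theta|\le1,\qquad\theta=1\text{ on }[\tau,1-2\tau],\qquad\theta(1-\tau)=-1,$$

$$0\le\omega\le1,\qquad\omega=1\text{ on }[a,b].$$

Set $\gamma(x')=\sum_{i<n}\theta'(x_i)$ and $\chi(x')=\prod_{i<n}\omega(x_i)$. Note that $\gamma\chi=0$.

Divide $(a,b)$ into $m$ equal intervals of length at most $1/\|\gamma\|_\infty$. In the interior of the $l$-th one, choose a closed interval $I_l=[y_l^-,y_l^+]$ of positive length, so that the total length of the $I_l$ exceeds $1-6\tau$. There is $\sigma\in C_c^\infty(a,b)$ with

$$\sigma'=-1\text{ near each }I_l,\qquad\|\gamma\|_\infty\|\sigma\|_\infty\le1 .$$

Indeed, on the $l$-th interval we may take $y_l^--y$ times a cut-off function. Define

$$\Lambda_i(x)=\theta(x_i)\quad(i<n),\qquad\Lambda_n(x)=\theta(y)-\big(1-\chi(x')\big)\omega(y)+\gamma(x')\sigma(y).$$

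For $y\in[a,b]$ we have $\Lambda_n=\chi+\gamma\sigma$. Since $\gamma\chi=0$, this has modulus at most $1$, and it equals $1$ for $x'\in[a,b]^{n-1}$. For $y\notin[a,b]$ we have $\sigma(y)=0$, and either $\omega(y)=0$ or $\theta(y)=1$. So $|\Lambda_n|\le1$ there as well. For $y$ near $I_l$,

$$\operatorname{div}\Lambda=\gamma\,(1+\sigma')=0 .$$

Extend $\theta,\omega,\sigma$ with period one. Then $\lambda^0(x)=\Lambda(Lx)$ is admissible and belongs to $\mathcal T^n$. Apply Proposition 2 with

$$I=\Big\{t\in[0,1]:Lt\in\mathbb Z+\bigcup_lI_l\Big\},$$

$$Z=\big\{t\in[0,1]:Lt\in\mathbb Z+\{0,\tau,a,b,1-\tau,y_1^\pm,\dots,y_m^\pm\}\big\}.$$

This gives $\lambda$ and $p$ satisfying (O1) and (4.2).

*Step 3: the profile.* In the unit cell, let

$$A=(a,1-\tau)^{n-1}\times(\tau,1-\tau),\qquad A_0=(a,b)^{n-1}\times(\tau,1-\tau),$$

and define

$$S(x)=\begin{cases}\#\{l:y_l^+\le y\}&\text{on }A_0,\\ m&\text{on }A\setminus A_0,\\ 0&\text{elsewhere.}\end{cases}$$

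Let $S_Q$ be the copy of $S$ rescaled to $Q$. Let $B_1,\dots,B_M$ be the rescaled copies, in all cubes $Q$, of the boxes $(a,b)^{n-1}\times(y_l^-,y_l^+)$. Their total volume exceeds $(1-6\tau)^n>1-\varepsilon$. Put

$$\eta=\frac{\varepsilon}{4m},\qquad s=c_0+\sum_Q\big(c_Q\mathbf 1_{Q^-}+\eta S_Q\big).$$

Then $\|s-u_0\|_{L^2}<\varepsilon$.

*Step 4: verification of* (O2). Let $u$ be as in (4.4). We work in one cube $Q$, in the coordinates of the unit cell. On the $l$-th box, $S$ plus the corresponding function $f_j$ lies between $l-1$ and $l$. Consequently, on almost every axis-parallel line, with coordinate $t$, the function $u-c_0$ vanishes outside $[\tau,1-\tau]$ and is non-negative and non-decreasing on $(\tau,1-\tau)$.

The negative part of its derivative is thus concentrated at $t=1-\tau$. By (4.2), the component of $\lambda$ along the line equals $-1$ there. For the positive part we distinguish two cases.

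- *The line has direction $i<n$.* If $y\notin\bigcup I_l$, the positive part is concentrated on $\{\tau,a,b\}$. If $y\in\bigcup I_l$, it is concentrated on $\{\tau\}\cup[a,b]$. In both situations, (4.2) gives $\lambda_i=\theta(t)=1$ at these points.
- *The line has direction $n$.* The positive part is concentrated at $\tau$ and, if $x'\in(a,b)^{n-1}$, at the points $y_l^\pm$. There (4.2) gives $\lambda_n=\Lambda_n=1$.

No jumps occur between different cubes, since $u=c_0$ near their boundaries. Hence, on almost every line of direction $i$ through $\Omega$, the variation of $u$ equals

$$\int\lambda_i\,du=-\int_0^1u\,\partial_i\lambda_i\,dx_i .$$

Integrating over the lines and summing over $i$ gives $u\in BV(\Omega)$ and (O2). Since $u$ is not constant, Proposition 1 completes the proof. ∎

We now compare this with [18, Prop. 7, Rem. 9]. Let $u^\dagger$ denote the function (4.4) obtained from

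$$f_j(x')=\frac{1+x_1+\dots+x_{n-1}}{n+1},\qquad j=1,\dots,M. \tag{4.5}$$

**Proposition 3 (Deblurring).** *In the setting of Theorem 1, let $u_0\in L^2(\Omega)$ and $\varepsilon>0$. For every sufficiently small $\alpha>0$, there are data $z\notin K(BV(\Omega))$ such that*

$$\|z-Ku_0\|_{L^2}<\varepsilon,\qquad\|u_\alpha(z)-u_0\|_{L^2}<\varepsilon,$$

*and such that, on an open set of measure greater than $1-\varepsilon$, the solution $u_\alpha(z)$ is smooth and its first $n-1$ partial derivatives are positive.*

*Proof.* Apply Theorem 1 with a small $\varepsilon'$, and take $z=Ku^\dagger-\alpha p$. Then

$$\|u^\dagger-u_0\|_{L^2}<2\varepsilon',\qquad\|z-Ku_0\|_{L^2}\le2\varepsilon'\|K\|+\alpha\|p\|_{L^2}.$$

On each $B_j$ we have $\partial_iu^\dagger=\eta/(n+1)$ for $i<n$. ∎

**Remark 2.** If each $f_j$ is a strictly increasing, continuous, singular function of $x_1$, the solution has a Cantor part whose support contains all the boxes. An increasing pure jump function with dense jumps gives a jump set that is dense in the boxes. The residual $\alpha p$ is the same in all cases.

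**Remark 3.** The phenomenon also occurs for a blocky exact image and noise of order $\alpha$. The step function $s$ satisfies the source condition, as the choice $f_j=0$ shows. Multiplying (4.5) by $\alpha\le1$ gives data $z=Ks+O(\alpha)$ whose solution has non-zero gradient on every $B_j$.

## 5. Stability in the Gaussian case

We keep $\Omega=(0,1)^n$ and $J=J_1$, and take $k(x)=e^{-\kappa|x|^2}$ with $\kappa>0$. For small $\delta>0$, put

$$\ell(\delta)=\frac{\log\log(1/\delta)}{\log(1/\delta)} .$$

If $A>0$ is fixed and $N=A/\ell(\delta)+O(1)$, then

$$N\log N=(A+o(1))\log(1/\delta)\qquad\text{as }\delta\to0. \tag{5.1}$$

We first record the stability that follows from a bound in $BV$ alone. Logarithmic estimates obtained by analytic continuation are classical (see John [12]). We give the proof because the exact order matters here.

**Lemma 3.** *For each $R>0$ there are $C,\delta_0>0$ such that $\|v\|_{BV}\le R$ and $\|Kv\|_{L^2}\le\delta<\delta_0$ imply $\|v\|_{L^1}\le C\ell(\delta)$.*

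*Proof.* Constants below depend only on $R,n,\kappa$. Let $V(\xi)=e^{-\kappa|\xi|^2}v(\xi)$, extended by zero outside $\Omega$. By the trace theorem, $\|V\|_{BV(\mathbb R^n)}\le C$. The entire function

$$H(\zeta)=\int e^{2\kappa\zeta\cdot\xi}\,V(\xi)\,d\xi$$

equals $e^{\kappa|x|^2}Kv(x)$ at $x\in\Omega$. Both $H$ and its gradient are bounded by $C$ on the polydisc of radius $3$. The Lipschitz bound and the $L^2$ bound together give $\sup_\Omega|H|\le C\delta^{2/(n+2)}$.

By the two-constants theorem [17, Sect. 4.3], there is $\vartheta_0>0$ with the following property. A holomorphic function of one variable, bounded by $1$ on the disc of radius $3$ and by $d\le1$ on $[0,1]$, is bounded by $d^{\vartheta_0}$ on the closed unit disc. Applying this in each variable in turn gives $|H|\le C\delta^\vartheta$ on the unit polydisc, for some $\vartheta=\vartheta(n)>0$. Cauchy's estimates at the origin yield

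$$\Big|\int\xi^\beta V(\xi)\,d\xi\Big|\le C\delta^\vartheta\,\beta!\,(2\kappa)^{-|\beta|}\qquad\text{for all multi-indices }\beta. \tag{5.2}$$

For $N\ge2$, consider the Jackson-type polynomial

$$g_N(t)=a_N\big(T_{2N+1}(t)/t\big)^4,\qquad\int_{-1}^1g_N=1,$$

where $T_{2N+1}$ is the Chebyshev polynomial. From $|T_{2N+1}(t)|=|\sin((2N+1)\arcsin t)|$ we obtain $a_N\le CN^{-3}$ and $\int_{-1}^1|t|g_N\le C/N$. Let $G_N(x)=\prod_ig_N(x_i)$ on $[-1,1]^n$, and $G_N=0$ elsewhere. The translation estimate for $BV$ functions gives

$$\|V-G_N*V\|_{L^1}\le C/N.$$

For $x\in\Omega$, the function $\xi\mapsto G_N(x-\xi)$ agrees on $\Omega$ with a polynomial of degree at most $8N$ in each variable. By the Chebyshev recursion, the moduli of its coefficients sum to at most $C^N$. Hence (5.2) gives $|G_N*V|\le\delta^\vartheta e^{C_1N\log N}$ on $\Omega$, and

$$\|v\|_{L^1}\le C\big(N^{-1}+\delta^\vartheta e^{C_1N\log N}\big).$$

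Take $N=\lfloor A/\ell(\delta)\rfloor$ with $A=\vartheta/(3C_1)$. By (5.1), the second term in the bracket is at most $\delta^{\vartheta/2}$ for small $\delta$. ∎

The next theorem shows that neither the minimization in (P) nor the source condition improves this order.

**Theorem 2.** *Let $n\ge2$, $\Omega=(0,1)^n$, $J=J_1$ and $k(x)=e^{-\kappa|x|^2}$.*

1. *For every $\alpha>0$ and $z\in L^2(\Omega)$ there is $C$ such that, for all small $\delta$,*
$$\sup_{\|\tilde z-z\|_{L^2}\le\delta}\|u_\alpha(\tilde z)-u_\alpha(z)\|_{L^1}\le C\ell(\delta).$$

2. *Let $p$ and $u^\dagger$ be given by Theorem 1 and* (4.5), *for any $u_0$ and $\varepsilon$. There is $c>0$ such that, for all small $\delta$, some function $u^\delta$ of the form* (4.4) *satisfies*
$$\|Ku^\delta-Ku^\dagger\|_{L^2}\le\delta,\qquad\|u^\delta-u^\dagger\|_{L^1}\ge c\,\ell(\delta).$$
*Consequently, for every $\alpha>0$, the supremum in part 1 at $z=Ku^\dagger-\alpha p$ is at least $c\,\ell(\delta)$.*

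*Proof.* 1. Write $u=u_\alpha(z)$ and $\tilde u=u_\alpha(\tilde z)$. Since the data term is quadratic and $J$ is convex, minimality gives $F_z(\tilde u)-F_z(u)\ge\frac12\|K(\tilde u-u)\|^2_{L^2}$, and likewise for $F_{\tilde z}$. Adding these inequalities, we get

$$\|K(\tilde u-u)\|_{L^2}^2\le F_z(\tilde u)-F_z(u)+F_{\tilde z}(u)-F_{\tilde z}(\tilde u)=\langle K(\tilde u-u),\tilde z-z\rangle. \tag{5.3}$$

Hence $\|K(\tilde u-u)\|_{L^2}\le\delta$.

Comparison with the zero function bounds $J(\tilde u)$ and $\|K\tilde u\|_{L^2}$ uniformly for $\delta\le1$. Since $K\mathbf 1\ne0$, the Poincaré inequality then bounds $\|\tilde u\|_{BV}$. Now apply Lemma 3 to $\tilde u-u$.

2. We use an extreme point argument familiar from the theory of widths [16]. Let $(t_0,t_1)$ be the projection of $B_1$ onto the first axis, and divide it into $2N$ equal open intervals. Let $\varphi_l(t)$ be the distance from $t$ to the complement of the $l$-th interval. Consider the vectors $(b_l)\in[-1,1]^{2N}$ for which $h=\sum_lb_l\varphi_l$ satisfies

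$$\int t^ie^{-\kappa t^2}h(t)\,dt=0,\qquad i=0,\dots,N-1. \tag{5.4}$$

They form a non-empty compact convex set. Choose an extreme point. At most $N$ of its coordinates lie in $(-1,1)$, since otherwise the $N$ equations would have a non-zero solution supported on those coordinates. Therefore

$$|h|\le1,\qquad|h'|\le1,\qquad\|h\|_{L^1}\ge\frac{(t_1-t_0)^2}{16N}.$$

Define $u^\delta$ by adding $h(x_1)/(n+1)$ to the function $f_1$ in (4.5). The new $f_1$ is non-decreasing in each variable and takes values in $[0,1]$. So $u^\delta$ has the form (4.4), and $\|u^\delta-u^\dagger\|_{L^1}\ge c/N$.

Expand $e^{2\kappa x_1t}$ in powers of $t$. By (5.4), the first $N$ terms do not contribute, so for $x\in\Omega$,

$$|K(u^\delta-u^\dagger)(x)|\le\Big|\int e^{2\kappa x_1t}e^{-\kappa t^2}h(t)\,dt\Big|\le e^{2\kappa}\frac{(2\kappa)^N}{N!}.$$

For $N=\lceil2/\ell(\delta)\rceil$ and small $\delta$, the right-hand side is at most $\delta$ by (5.1). Finally, $u^\delta=u_\alpha(Ku^\delta-\alpha p)$ by Theorem 1. ∎

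**Remark 4.** Under the source condition, the choice $\alpha\sim\delta$ gives an error $O(\delta)$ in the Bregman distance [5]. Theorem 2 shows that no Hölder rate in $L^1$ follows. For $\alpha=\delta$, the data $Ku^\delta-\delta p$ are within $(1+\|p\|_{L^2})\delta$ of $Ku^\dagger$, and the reconstruction is exactly $u^\delta$.

No other method has a better worst-case order on this source set. The functions $u^\dagger$ and $u^\delta$ have the same source element and are uniformly bounded in $BV$. Both are compatible with the data $Ku^\dagger$ at noise level $\delta$, so any reconstruction misses one of them by at least $c\,\ell(\delta)/2$.

**Remark 5.** The restriction $n\ge2$ is necessary, by a standard argument. Let $n=1$, $u=u_\alpha(z)$ and $\lambda(t)=\alpha^{-1}\int_0^tK(Ku-z)$. By optimality, $\lambda$ is admissible and satisfies (O2). It is analytic and $\lambda(0)=0$. Hence $1-|\lambda|\ge c\operatorname{dist}(\cdot,Z)^m$ on $[0,1]$, for some finite set $Z$ and some $m\ge2$.

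Equations (3.1) and (5.3) give $\int\operatorname{dist}(t,Z)^m\,d|D\tilde u|\le C\delta^2$. By Hölder's inequality, moving the mass of $D\tilde u$ to the nearest points of $Z$ changes $\tilde u$ by $O(\delta^{2/m})$ in $L^1$. The step functions with jumps in $Z$ form a finite-dimensional space that contains $u$, and $K$ is injective on it. Thus $\|\tilde u-u\|_{L^1}=O(\delta^{2/m})$.

## 6. The case of a deformed cube

We now drop the product assumption and construct solutions without jumps. If $J=J_2$, let $e$ be any unit vector and put $c_*=1$. If $J=J_1$, put $c_*=\sqrt{n-1}$ and $e=(1,\dots,1,0)/c_*$. Let $D$ be an open unit cube in the hyperplane $e^\perp$, and set

$$Q=\{\xi+te:\ \xi\in D,\ 0<t<1\}.$$

In the Euclidean case we use the classical idea of taking the normal field of a foliation as a calibration; see for instance [2].

**Lemma 4.** *Let $n\ge2$, let $W$ be a closed ball centred at the origin, and let $r_j\to0$ in $C^\infty(\mathbb R^n)$. For large $j$, there are smooth functions $w_j$ and smooth fields $X_j$ on $W$ with*

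$$\operatorname{div}X_j=r_j,\qquad|X_j|_*\le1,\qquad X_j\cdot\nabla w_j=|\nabla w_j|_\circ ,$$

*such that $w_j\to x\cdot e$ and $X_j\to c_*e$ in $C^\infty(W)$.*

*Proof.* For $J_1$, take $w_j=x\cdot e$ and $X_j=\big(1,\dots,1,\int_0^{x_n}r_j(x',t)\,dt\big)$.

For $J_2$, rotate coordinates so that $e=e_n$. Let $R$ be the radius of $W$, and let $B\subset\mathbb R^{n-1}$ be the ball of radius $R+1$ centred at the origin. For $|t|\le R+1$, consider

$$-\operatorname{div}_{x'}\frac{\nabla\psi}{\sqrt{1+|\nabla\psi|^2}}=r(x',t+\psi)\ \text{ in }B,\qquad\psi=0\ \text{ on }\partial B. \tag{6.1}$$

Fix $l\ge1$ and a large closed ball $W'$. Near $\psi=0$, the difference of the two sides is a $C^l$ map of $(\psi,t,r)$ into $C^{l,1/2}(\overline B)$. Here $\psi\in C^{l+2,1/2}(\overline B)$ has zero boundary values, and $r\in C^{2l+3}(W')$. At $\psi=0$, $r=0$, its derivative in $\psi$ is the Dirichlet operator $-\Delta$. This is an isomorphism by Schauder theory [9, Chap. 6].

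The implicit function theorem and compactness of the $t$-interval give a unique small solution for small $r$. It is of class $C^l$ in $(t,r)$ and vanishes for $r=0$. By uniqueness, the solutions for different $l$ agree when $r$ is small enough.

For large $j$, let $\psi_j(x',t)$ be the solution with $r=r_j$. It is smooth in $x'$ by elliptic regularity. The linearization at this solution is invertible on every Hölder scale, so the implicit function theorem also gives joint smoothness in $(x',t)$. Since $l$ was arbitrary, $\psi_j\to0$ in $C^\infty$.

The maps $(x',t)\mapsto(x',t+\psi_j(x',t))$ therefore tend to the identity. For large $j$, the relation $w_j(x',t+\psi_j(x',t))=t$ defines a smooth function on $W$, and $w_j\to x_n$. Put $X_j=\nabla w_j/|\nabla w_j|$. This is the upward unit normal of the graphs, so its divergence is the left-hand side of (6.1), which equals $r_j$. ∎

**Theorem 3.** *Let $n\ge2$, let $k$ satisfy* (K), *and let $J$ be $J_1$ or $J_2$, with $e$ and $Q$ as above. For each integer $l\ge1$ and each $\varepsilon\in(0,1)$, there is a $C^\infty$ embedding $\Phi:\overline Q\to\mathbb R^n$ with $\|\Phi-\mathrm{id}\|_{C^l}<\varepsilon$ and the following property.*

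*On $\Omega=\Phi(Q)$ there are a non-constant $u\in C^\infty(\overline\Omega)$ and $p\in C_c^\infty(\Omega)$ such that, for every $\alpha>0$, the function $u$ solves* (P) *with data $z=Ku-\alpha p\notin K(BV(\Omega))$. Moreover, $|\nabla u-e|_2<\varepsilon$ outside a set of measure less than $\varepsilon$.*

*Proof.* We choose the certificate first and then fit the domain to it.

*Step 1: the certificate.* Put $\tau=\varepsilon/10$. Choose $\theta\in C^\infty(\mathbb R)$ with $\theta(0)=\theta(1)=0$ and

$$\theta'>0\text{ on }(-\infty,\tau),\qquad\theta=1\text{ on }[\tau,1-\tau],\qquad\theta'<0\text{ on }(1-\tau,\infty).$$

Let $U$ be a ball with $\overline U\subset Q$. By Lemma 1, there are $p_j\in C_c^\infty(U)$ with

$$r_j:=k*p_j-c_*\theta'(x\cdot e)\to0\qquad\text{in }C^\infty(\mathbb R^n).$$

Apply Lemma 4 on a ball whose interior contains $\overline D+[-1,2]e$. From now on $j$ is large, and we omit it from the notation. All limits are in $C^\infty$ as $j\to\infty$.

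For $\xi\in\overline D$ and $t\in[-1,2]$, let $\Psi(\xi,t)$ be the integral curve of $X/(X\cdot e)$ with $\Psi(\xi,\frac12)=\xi+\frac12e$. Then $\Psi(\xi,t)\cdot e=t$ and $\Psi\to\xi+te$. So $\Psi$ gives smooth coordinates on a tube. Define $\beta$ on this tube by the linear equation

$$(X\cdot e)\,\partial_t\beta+r\beta=-c_*\theta'(t),\qquad\beta(\xi,\tfrac12)=0. \tag{6.2}$$

The right-hand side vanishes on $[\tau,1-\tau]$. It is non-negative for $t\ge\frac12$ and non-positive for $t\le\frac12$. Variation of constants therefore gives

$$\beta\ge0,\qquad\beta=0\ \text{ for }\tau\le t\le1-\tau,\qquad1-\beta\to\theta(t).$$

The left-hand side of (6.2) is $\operatorname{div}(\beta X)$. Hence $\lambda=(1-\beta)X$ satisfies

$$\operatorname{div}\lambda=r+c_*\theta'(x\cdot e)=k*p .$$

*Step 2: the domain.* The only zeros of $\theta$ are $0$ and $1$, and both are simple. Thus $1-\beta(\xi,\cdot)$ has exactly two zeros $t_0(\xi)<t_1(\xi)$ in $[-1,2]$, and is positive between them. They are smooth in $\xi$, with $t_0\to0$ and $t_1\to1$. Set

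$$\Phi(\xi+te)=\Psi\big(\xi,(1-t)t_0(\xi)+t\,t_1(\xi)\big).$$

Then $\Phi\to\mathrm{id}$. For large $j$, the map $\Phi$ is an embedding and $\Omega=\Phi(Q)$ is a Lipschitz domain containing $\overline U$.

In $\Omega$ we have $0\le1-\beta\le1$, so $|\lambda|_*\le1$. The field $\lambda$ is tangent to the lateral faces of $\Omega$ and vanishes on the two end faces. It is therefore admissible, and (O1) holds.

*Step 3: the solution.* Choose a smooth non-decreasing function $f$ with $f'=1$ on $[3\tau,1-3\tau]$ and $\operatorname{supp}f'\subset[2\tau,1-2\tau]$. Put $u=f\circ w$.

For large $j$ we have $|w-x\cdot e|<\tau$, so $\beta=0$ wherever $\nabla u\neq0$. Hence $\lambda\cdot\nabla u=|\nabla u|_\circ$ throughout $\Omega$, and integration by parts gives (O2).

On $\Omega\cap\{4\tau<x\cdot e<1-4\tau\}$ we have $\nabla u=\nabla w\to e$. The measure of the rest of $\Omega$ tends to $8\tau<\varepsilon$. We fix $j$ large and apply Proposition 1. ∎

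**Remark 6.** For $J_2$, take $e=(1,\dots,1)/\sqrt n$ and $\varepsilon<1/\sqrt n$. Then all partial derivatives of the solution are positive outside a set of measure less than $\varepsilon$. Ring observed that his result depends on the choice of norm [18, Rem. 8]. Theorem 3 confirms this within the class of analytic deblurring problems.

**Remark 7.** For $J_1$ in the plane, the deformation cannot be omitted. On $(0,1)^2$, with $k$ satisfying (K) and $z\notin K(BV(\Omega))$, every $C^1$ solution $u$ is constant.

Indeed, [18, Prop. 7] and continuity give $\partial_1u\,\partial_2u=0$. Suppose, say, that $\partial_1u>0$ somewhere. On the open set where this holds, $u$ is locally a function of $x_1$ alone. By connectedness, $\partial_1u$ is then constant on each vertical line that meets this set. Hence $\partial_1u\ge c>0$ on a strip $I\times(0,1)$, where $I$ is an open interval.

Varying $u$ by smooth functions $h(x_1)$ with $h(1)=0$ and $\operatorname{supp}h'\subset I$ gives

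$$\int_0^t\!\!\int_0^1K(Ku-z)\,dx_2\,dx_1=\alpha\qquad\text{for }t\in I.$$

The left-hand side is analytic in $t\in\mathbb R$ and vanishes at $t=0$, which is a contradiction.
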